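# Smooth Field Reconstruction from Noiseless Samples at Unknown Random Locations on a Circle: A Worst-Case Loss of One Derivative

Claude

*Autonomous unpublished manuscript*

**Abstract.** A periodic one-dimensional field is read without noise by $n$ sensors, whose locations are drawn independently from a designed distribution and never reported. Mallick and Kumar optimized this distribution for bandlimited fields with distinct values on the Nyquist grid. This work determines how far deployment design can go when only smoothness of the field is assumed.

Over the Hölder ball of order $s>1$, the smallest worst-case error is $n^{-(s-1)+o(1)}$, compared with $n^{-s+o(1)}$ for known locations. The lower bound holds for every deployment distribution, discrete or not, and every estimator. For Lipschitz fields it rules out every polynomial rate. If the distribution has at most $n$ support points, as clustering of repeated readings requires, the optimal error in the supremum norm is $n^{-\min(s-1,\,s/2)+o(1)}$. The distributions that attain these rates depend on $n$ and $s$.

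## I. Introduction

Sensors that do not know their positions reveal only the distribution of the values of a field. Under uniform deployment, this distribution does not determine the field [2]. Mallick and Kumar [1] proposed to treat the deployment distribution as a design variable. They place sensors on $2b+1$ grid points with unequal probabilities, and locate each field value by counting how often it is reported. For fields of bandwidth $b$ with distinct grid values, they show that quadratically growing probabilities give the best error exponent. Continuous distributions are left open in their work.

A physical field is seldom exactly bandlimited, and it may take the same value at many places. It is therefore natural to ask what the best deployment can guarantee for *every* field of a given smoothness $s$. The *main result* of this work is the optimal exponent $\alpha$ in the worst-case supremum-norm error $n^{-\alpha+o(1)}$, for noiseless readings on the circle.

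| Sampling model | $0<s\le1$ | $1<s\le2$ | $s>2$ |
|---|---|---|---|
| Known locations (classical [14]) | $s$ | $s$ | $s$ |
| Unknown locations, best distribution | $0$ | $s-1$ | $s-1$ |
| Unknown locations, best distribution on at most $n$ points | $0$ | $s-1$ | $s/2$ |

The second row is attained by labelling locations through geometry. A differentiable field is almost affine on a tiny cluster of points, so it preserves the ratios of their distances. These ratios identify the cluster, and the scale of the image gives the slope of the field there.

The converse shows that no other design improves the exponent. For each distribution, two well-separated families of fields are constructed whose readings have almost the same law.

The third row concerns the regime of [1], where every support point has to receive a sensor. This regime is optimal in the exponent for $s\le2$ and strictly suboptimal for $s>2$. All the results are asymptotic, and the constants in the constructions are too large for direct use.

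*Prior art:* The closest work is [1]. Its guarantee concerns a fixed bandwidth and distinct grid values, so it does not conflict with the lower bounds here. Marziliano and Vetterli [5] studied discrete bandlimited signals with unknown sampling locations. Kumar [2], [3] and Pai [4] use the spatial order of the samples, which is unavailable here. Unlabeled sensing [6] and unlinked linear regression [7] treat finite-dimensional linear models. Nonparametric rates in unlinked regression have been obtained under monotonicity [8], [9]. To the best of our knowledge, no minimax rate was known for general smooth fields observed through unordered readings at independent unknown locations.

Several tools are borrowed. Recognizing a point pattern by affine invariants is the idea of geometric hashing [10], and generic designs are used to resolve labels in [6]. The subset-sum count in Section IV-A is the standard bound for dissociated sets [11]. Section IV-B combines moment-matching priors, as in [12], with the signed representation of finitely exchangeable laws [13].

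*Notation:* The circle is $\mathbb T=\mathbb R/\mathbb Z$, and $|E|$ is the Lebesgue measure of a set $E$. The total variation norm of a signed measure is $\|\cdot\|$, and total variation distance is half of this norm. Write
$$\omega_n=\sqrt{\log n\,\log\log n},$$
so that $e^{C\omega_n}=n^{o(1)}$. Positive constants $c,C$, and the meaning of "large $n$", depend only on $s$. Auxiliary symbols are local to each construction.

*Organization:* Section II describes the model. Section III gives the optimal deployment and its estimator. Section IV proves the lower bound for all distributions. Section V treats distributions on at most $n$ points, and Section VI concludes.

## II. System model and related results

### A. Spatial field model

Let $s>0$ and $k=\lceil s\rceil-1$. The Hölder ball $\mathcal H^s$ consists of the real fields $g\in C^k(\mathbb T)$ with
$$\|g^{(j)}\|_\infty\le1\quad(0\le j\le k),\qquad |g^{(k)}(x)-g^{(k)}(x')|\le|x-x'|^{s-k}.$$
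On an arc of length $\ell$, such a field is within $\ell^s$ of its Taylor polynomial of degree $k$.

The lower bounds use *step fields*. Divide $\mathbb T$ into half-open arcs that are alternately *gaps* of length $\ell$ and *blocks*. A step field is constant on each block. Across each gap it follows a rescaled copy of a fixed smooth monotone transition that is constant near both ends.

For $s\ge1$, a step field bounded by one lies in $\mathcal H^s$ if neighbouring block values differ by at most $c\ell^s$. For $s=1$ this is a bound on the slope. For $s>1$ it follows by scaling, since $g^{(k)}$ vanishes outside the gaps.

### B. Sensor deployment model

The designer chooses a Borel probability measure $\mu$ on $\mathbb T$, which may depend on $n$ and $s$. If its support is finite, the support points are called *sites*. The locations $X_1,\dots,X_n$ are i.i.d. with law $\mu$. The estimator knows $\mu$ and receives only the readings $Y_i=g(X_i)$. The performance of $\mu$ is
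$$\mathcal E_n(\mu)=\inf_{\widehat g}\ \sup_{g\in\mathcal H^s}\mathbb E\|\widehat g-g\|_\infty .$$

### C. Difficulty caused by repeated values

The distribution in [1] gives site $i$ a probability proportional to $(i+1)^2$. Suppose that $b\ge2$. Let one field equal $\epsilon$ at sites 2 and 3, let another equal $\epsilon$ at site 4, and let each vanish at its remaining sites. Since $3^2+4^2=5^2$, their readings have the same law.

Other weights remove this particular coincidence. Section IV shows that approximate coincidences cannot be avoided, and that they can be chained into a large error.

### D. Standard inequalities

Besides the Chernoff and Bernstein bounds, three results will be used.

1. *Le Cam's method* [15]. Suppose that two priors are carried by sets of fields at distance at least $\Delta$ in some norm. If the resulting laws of the data are within total variation distance $1/2$, every estimator has worst-case expected error at least $\Delta/8$ in that norm.

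2. *McDiarmid's inequality* [16]. If $Z$ is a function of $m$ independent variables, each of which can change it by at most $a$, then $\mathbb P(Z\le\mathbb EZ-u)\le e^{-2u^2/(ma^2)}$.

3. *Remez's inequality* [17]. There is $c_k\in(0,1]$ such that every polynomial $P$ of degree at most $k$ on an interval $\Gamma$ satisfies $|P|\ge c_k\max_\Gamma|P|$ outside a set of measure $|\Gamma|/4$.

A nonconstant $P$ takes each value at most $k$ times. Applying the third result to $P'$ therefore gives, for every measurable $E$,
$$|\{x\in\Gamma:P(x)\in E\}|\le\frac{|\Gamma|}4+C\,|\Gamma|\,\frac{|E|}{|P(\Gamma)|}.\tag{1}$$

## III. Field estimation and its performance

Throughout this section, $s>1$.

### A. The deployment distribution

**Lemma III.1.** For $m\ge3$, there are $m$ distinct integers in $\{1,\dots,2m^6\}$ such that the ratio $(u_3-u_1)/(u_2-u_1)$ takes a different value on every ordered triple of distinct elements.

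*Proof:* Choose the integers independently and uniformly. As a rational function of the $m$ variables, the ratio determines its ordered triple, through its zero set and its pole set. Equality of two ratios thus requires a nonzero quadratic polynomial to vanish. By the Schwartz–Zippel bound, this has probability at most $m^{-6}$.

There are fewer than $m^6/2$ pairs of triples, and a repeated integer occurs with probability less than $1/4$. Some choice avoids all these events. ♣

Put
$$M=n^{k+3},\qquad Q=2(nM)^6,\qquad N=\Big\lfloor\frac{n}{8(s+1)\log n}\Big\rfloor,$$
$$\gamma=\min(s-1,1),\qquad \delta=\frac1{NQ^{\lceil5/\gamma\rceil}},\qquad \tau=2(Q\delta)^{1+\gamma}\le\frac{2\delta}{Q^3}.$$
Apply the lemma with $m=nM$, and select disjoint sets $U_1,\dots,U_N$ of $M$ integers each. *Cluster* $i$ consists of the sites $i/N+\delta u$ with $u\in U_i$. Let $\mu$ be uniform on these $NM$ sites, all of which lie on the grid of spacing $\delta$.

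Write $a_i=g(i/N)$ and $b_i=\delta g'(i/N)$. By Taylor's theorem, a reading from site $(i,u)$ is within $\tau$ of its *nominal value* $a_i+b_iu$. This remains true if the reading is perturbed by up to $\tau/2$.

### B. The field estimation algorithm

A *candidate* is a triple $(i,a,b)$ with $1\le i\le N$, $a\in\tau\mathbb Z\cap[-1,1]$ and $b\in(\tau/Q)\mathbb Z\cap[-1,1]$. There are at most $n^{C_1}$ candidates, for a constant $C_1$. Let $r=\lceil C_1+s\rceil$.

1. Every reading within $18Q^2\tau$ of another sensor's reading is discarded.
2. A candidate $(i,a,b)$ is accepted if at least $r$ remaining readings are within $3\tau$ of the set $a+bU_i$.
3. The estimate $\widehat b_i$ is the value $b$ of the first accepted candidate with index $i$. If there is none, $\widehat b_i=0$.
4. On $[i/N,(i+1)/N)$, the derivative is estimated by the polynomial of degree at most $k-1$ that equals $\widehat b_j/\delta$ at $j/N$ for $i\le j<i+k$. Indices are read modulo $N$.
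5. This estimate is integrated over $[0,1)$. The constant of integration is chosen so that the minimum over the points $i/N$ equals the smallest of all $n$ readings. The result is clipped to $[-1,1]$.

The first step discards the repeated readings on which [1] relies. It prevents flat parts of the field from imitating the pattern of another cluster.

### C. Worst-case error

**Theorem III.1.** Let $s>1$ and let $n$ be large. The distribution above lies on an equi-spaced grid with at most $n^C$ points, and the algorithm satisfies
$$\sup_{g\in\mathcal H^s}\mathbb E\|\widehat g-g\|_\infty\le C\Big(\frac{\log n}{n}\Big)^{s-1}.$$
The bound persists if each reading is perturbed arbitrarily by at most $n^{-C}$.

*Proof:* Fix $g$. Call cluster $j$ *flat* if $|b_j|\le16Q\tau$, and *steep* if $|b_j|>40Q^2\tau$. Three events will be excluded, each of probability at most $n^{-s}$.

First, by the Chernoff bound, every cluster receives at least $r\ge2$ sensors except with probability $n^{-s}$. All readings from flat clusters are then discarded.

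Second, a reading from a steep cluster is discarded only if its nominal value is within $20Q^2\tau$ of another sensor's nominal value. An interval of length $40Q^2\tau$ contains at most one nominal value of each steep cluster. Hence the probability that any such reading is discarded is at most $n^2/M\le n^{-s}$.

Third, call a candidate $(i,a,b)$ *wrong* if $|b-b_i|>8\tau$. Say that a site $(j,v)$ of a nonflat cluster *supports* it if
$$|a_j+b_jv-a-bu|\le4\tau\quad\text{for some }u\in U_i.$$
Suppose that three sites $v_1,v_2,v_3$ of one cluster $j$ support it, with partners $u_1,u_2,u_3$. Then, for all $l,l'$,
$$|b_j(v_l-v_{l'})-b(u_l-u_{l'})|\le8\tau.\tag{2}$$
Since $|b_j|>8\tau$, the partners are distinct. Eliminating $b$ gives
$$|b_j|\cdot\big|(v_3-v_1)(u_2-u_1)-(v_2-v_1)(u_3-u_1)\big|\le16Q\tau<|b_j|.$$
The integer factor must vanish, so the two triples coincide by Lemma III.1. Then $j=i$, and (2) gives $|b-b_i|\le8\tau$, a contradiction.

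The sites supporting a wrong candidate therefore have total probability at most $2/M$. The probability that some wrong candidate has $r$ sensors on its supporting sites is at most $n^{C_1}(2n/M)^r\le n^{-s}$.

Outside the three events, no wrong candidate is accepted. For every steep cluster $i$, the candidate obtained by rounding $(a_i,b_i)$ is accepted. Thus, for all $i$,
$$|\widehat b_i/\delta-g'(i/N)|\le40Q^2\tau/\delta\le80/Q.$$
Lagrange interpolation now recovers $g'$ uniformly within $CN^{1-s}$. Finally, the smallest reading is within $Q\delta+\tau$ of $\min_i a_i$, so the constant of integration adds an error of at most $CN^{1-s}$. ♣

Fields in $\mathcal H^s$ are 1-Lipschitz. For exact readings, each site may therefore be spread over an arc of length $\tau/2$, and the same rate is attained by a distribution with a density.

## IV. A lower bound for every deployment distribution

The proof has two ingredients. The first produces two distant step fields whose block values have the same distribution. The second masks the sensors that fall in the gaps, which could otherwise reveal their locations as in Section III.

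### A. Distant walks with the same histogram

A *walk* is a function $G:\{1,\dots,N\}\to\{0,1,2,\dots\}$ with $G(1)=G(N)=0$ and $|G(i+1)-G(i)|\le1$.

**Lemma IV.1.** Let $N$ be large, and let $w_1,\dots,w_N$ be nonnegative integers with sum at most $N^5$. There are walks $G,H$ with $\max(G-H)\ge Ne^{-C\omega_N}$ and
$$\sum_{i:\,G(i)=v}w_i=\sum_{i:\,H(i)=v}w_i\qquad\text{for every }v.$$

*Proof:* Put
$$L=\Big\lceil\sqrt{\tfrac{\log N}{\log\log N}}\Big\rceil,\qquad Z=\lceil200L\log_2N\rceil,\qquad m=(2Z+1)^{L+1},$$
$$S=\Big\lfloor\Big(\frac N{16m^2}\Big)^{1/(L+1)}\Big\rfloor,\qquad K=S^L.$$
Then $S\ge2$, both $m$ and $S$ are at most $e^{C\omega_N}$, and $K\ge Ne^{-C\omega_N}$. Indices are read modulo $N$. Let $W(c,\ell)$ be the total weight of $c,\dots,c+\ell-1$.

Two increasing families of sets $A_y,A'_y$, for $0\le y<K$, will be built so that their weights agree for at least half of the levels $y$.

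*Tracks.* Write $y$ with $L$ digits in base $S$, most significant first, and set
$$t_j=y\bmod S^{L-j}\quad(0\le j\le L),\qquad \ell_0=K,\qquad \ell_j=t_{j-1}-t_j\quad(j\ge1).$$
The numbers $y-t_j$ and $\ell_0,\dots,\ell_j$ depend only on the first $j$ digits.

A *track of stage* $j$ has an offset $o\in\mathbb Z_N$. At level $y$ it has a base $b=o+S(y-t_j)$ and a sign $\sigma\in\{0,\pm1\}$. The sign may depend on $y$ only through the first $j$ digits. The track contributes the arcs
$$[\,o-y,\ b+t_j+\ell_j\mathbf 1_{\sigma=1})\ \text{ to }A_y,\qquad [\,o-y,\ b+t_j+\ell_j\mathbf 1_{\sigma=-1})\ \text{ to }A'_y.$$

When $y$ increases by one, both arcs grow by at least one point at each end. This is clear if the first $j$ digits stay fixed. If they change, $b$ increases by $S^{L-j+1}$, which exceeds $t_j+\ell_j=t_{j-1}$.

The track always stays in its *range* $[o-K,o+SK)$. If the ranges are disjoint, then
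$$w(A_y)-w(A'_y)=\sum_{\text{tracks}}\sigma\,W(b+t_j,\ell_j).\tag{3}$$
By additivity, $W(b+t_j,\ell_j)=W(b,\ell_j)+W(b+\ell_j,t_j)-W(b,t_j)$. Splitting $t_j$ into its digits gives
$$W(b+t_j,\ell_j)=W(b,\ell_j)+\sum_{i>j}W(b+\ell_j+t_j-t_{i-1},\ell_i)-\sum_{i>j}W(b+t_j-t_{i-1},\ell_i).$$

There will be one *main track*, of stage 0, with offset $o_*$ and sign $1$. Define $V_0=W(o_*,K)$ and, for $1\le i\le L$,
$$V_i^+=\sum\sigma\,W(b+\ell_j+t_j-t_{i-1},\ell_i),\qquad V_i^-=-\sum\sigma\,W(b+t_j-t_{i-1},\ell_i),$$
where both sums run over all tracks of stage $j<i$. The right side of (3) equals
$$V_0+\sum_{i=1}^L(V_i^++V_i^-)+\sum_{\text{non-main tracks}}\sigma\,W(b,\ell_j).\tag{4}$$

*Choice of tracks and signs.* The last sum in (4) will be used to cancel the other $2L+1$ terms, in order of their index. For a term $V$ of index $i$ that involves $h$ tracks, create $Z$ *teams*, each of $h$ new tracks of stage $i$. The total number of tracks is $(Z+1)(2Z+1)^L\le m$. All offsets are independent and uniform. Signs of stage $i$ will depend only on the first $i$ digits and on offsets of stage at most $i$.

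Fix the first $i$ digits. The vector $\vec c$ of starting points of the $h$ intervals in $V$ is a fixed translate of the vector of offsets of those tracks. It therefore determines their signs, and
$$V=\Phi(\vec c):=\sum_{l=1}^h\sigma_l(\vec c)\,W(c_l,\ell_i)$$
for deterministic functions $\sigma_l$ with values in $\{0,\pm1\}$.

A team with base vector $\vec b$ can contribute $\epsilon\Phi(\vec b)$ to the last sum in (4), for any $\epsilon\in\{0,\pm1\}$, by using the signs $\epsilon\sigma_l(\vec b)$. Hence $V$ can be cancelled whenever it is a $\{0,\pm1\}$-combination of $\Phi(\vec b_1),\dots,\Phi(\vec b_Z)$. In that case the first such combination in a fixed ordering is used. Otherwise the signs of these teams are set to zero.

The integers $V,\Phi(\vec b_1),\dots,\Phi(\vec b_Z)$ are i.i.d. and have modulus at most $N^6$. Call an entry of this list *exceptional* if it is not a $\{0,\pm1\}$-combination of the others. If $e$ entries are exceptional, their $2^e$ subset sums are distinct. Thus $2^e\le eN^6+1$, which gives $e\le14\log_2N$.

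By symmetry, $V$ is exceptional with probability at most $14\log_2N/Z\le0.07/L$. So, for each $y$, the expression (4) vanishes with probability at least $3/4$.

*The walks.* The ranges are disjoint and avoid the indices $1$ and $N$, except with probability at most $4m^2SK/N\le1/4$. Hence some choice of offsets has this property and makes (3) vanish on a set $\mathcal Y$ of at least $K/2$ levels. The other levels are dropped by defining
$$G(i)=\#\{y\in\mathcal Y:i\in A_y\},\qquad H(i)=\#\{y\in\mathcal Y:i\in A'_y\}.$$
The growth of the arcs makes $G$ and $H$ walks. Their superlevel sets are $A_y$ and $A'_y$ with $y\in\mathcal Y$, so their weighted histograms agree. The index $o_*+K-1$ lies in every $A_y$ and in no $A'_y$. There, $G-H\ge K/2$. ♣

### B. Masking the transitions

**Lemma IV.2.** Let $I$ be a compact interval, and let $P_z,Q_z$ be probability measures on $I$ that depend measurably on $z\in I^r$. Suppose that, for every probability measure $\pi$ on $I$,
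$$\Big\|\int P_z^{\otimes d}\,\pi^{\otimes r}(dz)-\pi^{\otimes d}\Big\|\le\tfrac12(2e)^{-d},\tag{5}$$
and that the same holds for $Q_z$. Then there are probability measures $\Pi,\Pi'$ on $I^r$ with
$$\int P_z^{\otimes d}\,\Pi(dz)=\int Q_z^{\otimes d}\,\Pi'(dz).\tag{6}$$

*Proof:* Let $\Pi,\Pi'$ be positive measures of equal finite mass, and let $\eta$ be the left side of (6) minus the right side. This signed measure is symmetric and has total mass zero.

For $y\in I^d$ and nonempty $T\subset\{1,\dots,d\}$, let $\pi_{y,T}$ be the empirical distribution of $(y_i)_{i\in T}$. By inclusion–exclusion, the symmetrization of the point mass at $y$ equals
$$\sum_T(-1)^{d-\#T}\,\frac{(\#T)^d}{d!}\,\pi_{y,T}^{\otimes d}.$$
The absolute values of the coefficients sum to at most $(2e)^d$. Integrating against $\eta$ gives
$$\eta=\int\pi^{\otimes d}\,\alpha_+(d\pi)-\int\pi^{\otimes d}\,\alpha_-(d\pi),$$
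where $\alpha_\pm$ are positive measures of combined mass at most $(2e)^d\|\eta\|$. Their masses are equal because $\eta$ has total mass zero.

Add $\int\pi^{\otimes r}\alpha_-(d\pi)$ to $\Pi$, and add $\int\pi^{\otimes r}\alpha_+(d\pi)$ to $\Pi'$. The masses remain equal. By (5), the new difference has norm at most $\|\eta\|/2$.

Start from any two probability measures and repeat this step. The added masses are summable, so the measures converge in norm to a pair satisfying (6). Normalization completes the proof. ♣

### C. The lower bound

**Theorem IV.1.** Let $s>0$ and let $n$ be large. For every Borel probability measure $\mu$ on $\mathbb T$ and every estimator,
$$\sup_{g\in\mathcal H^s}\mathbb E\|\widehat g-g\|_1\ge n^{-\max(s-1,\,0)}\,e^{-C\omega_n}.$$

*Proof:* Since $\mathcal H^1\subset\mathcal H^s$ for $s<1$, assume that $s\ge1$. Put
$$d=\lceil3\sqrt{\log n}\,\rceil,\quad r=\lceil28d^2(2e)^d\rceil,\quad\Lambda=e^{\sqrt{\log n}},\quad N_0=\lceil nr\Lambda\log^3n\rceil\le n^2.$$
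Mix $\mu$ with the uniform distribution, giving the latter weight $n^{-2}$. This moves the law of the data by at most $1/n$ in total variation distance. The mixture is again called $\mu$.

*Gaps and blocks.* Divide $\mathbb T$ into $N_0$ equal cells. Each has mass at least $n^{-4}$. Hence, for some $m$, at least $cN_0/\log n$ cells have mass in $[m,2m]$. Select $2N_1$ of them, with $N_1\ge cN_0/\log n$, so that another cell of this class lies between any two consecutive selected cells.

Split each selected cell into $r$ equal parts and take the lightest as a gap. This gives gaps and blocks $J_1,B_1,\dots,J_{2N_1},B_{2N_1}$ in cyclic order, with
$$|J_i|=\ell:=\frac1{rN_0},\qquad\mu(J_i)\le\frac{2m}r,\qquad|B_i|\ge\frac1{N_0},\qquad\mu(B_i)\ge m.$$

Consider the blocks with even index strictly between $N_1$ and $2N_1$. For some $a\ge m$, at least $cN_1/\log n$ of them have mass in $[a,2a]$. Arrange as many of these as possible, in spatial order, into $2N$ groups $F_1,\dots,F_{2N}$ of $r$ blocks each. These blocks are called *free*. For large $n$,
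$$3n\Lambda\le N<N_1,\qquad a\le\frac1{2rN}.$$

*Two families of fields.* Apply Lemma IV.1 to the weights $w_i=\lfloor N^5\mu(J_i\cup B_i)\rfloor$, $i\le N$. Let $v_1,\dots,v_{2N}$ be the values of $G$ followed by those of $H$, and let $\rho=c\ell^s$ with $c$ small. A *$G$-field* is a step field with the following block values.

- For $i\le N$, block $B_i$ has the value $\rho G(i)$.
- The blocks of $F_j$ have an arbitrary vector of values $z_j\in I_j^r$, where $I_j=[\rho v_j-\rho,\rho v_j+\rho]$.
- Any other block has the value $\rho v_j$, where $F_j$ contains the last free block of smaller index. Its value is $0$ if there is no such block.

An *$H$-field* is defined in the same way, with $H$ replacing $G$ in the first item only. Neighbouring values differ by at most $2\rho$, and all values have modulus at most $(N+1)\rho\le1$. So these fields lie in $\mathcal H^s$.

Let $K=\max(G-H)$. At least $K/4$ indices satisfy $G-H\ge K/2$. Hence the $L^1$ distance between any $G$-field and any $H$-field is at least
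$$\frac{\rho K^2}{8N_0}\ge n^{1-s}e^{-C\omega_n}.\tag{7}$$

*The priors.* For $j\le N$, let $i=j$ and consider a $G$-field. For $j>N$, let $i=j-N$ and consider an $H$-field. Let $R_j$ be the union of $J_i$, the blocks of $F_j$, and the $2r$ gaps adjacent to those blocks. On $R_j$ the field takes values in $I_j$ and depends only on $z_j$. The gaps in $R_j$ have total mass at most $6a$, and
$$ra\le\mu(R_j)\le3ra\le\frac1{n\Lambda}.\tag{8}$$

Let $P_z$ be the law of a reading from $R_j$ when $z_j=z$. Let $Q_z$ be the same law after the field on $J_i$ is replaced by the constant $\rho v_j$.

With probability at least $1-6d/r-d^2/r$, a set of $d$ independent sensors in $R_j$ falls in distinct free blocks. If $z\sim\pi^{\otimes r}$, their readings are then i.i.d. with law $\pi$. The norm in (5) is therefore at most $14d^2/r\le\frac12(2e)^{-d}$, for both $P_z$ and $Q_z$. Let $\Pi_j,\Pi'_j$ be the measures given by Lemma IV.2.

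Under both priors the vectors $z_j$ are independent. The prior on $G$-fields uses $\Pi_j$ for $j\le N$ and $\Pi'_j$ for $j>N$. The prior on $H$-fields uses $\Pi'_j$ for $j\le N$ and $\Pi_j$ for $j>N$.

*Indistinguishability.* Compare the first prior with an idealized experiment. In it, every $z_j$ has law $\Pi'_j$, and the field equals $\rho G(i)$ on all of $J_i\cup B_i$ for $i\le N$.

Condition on which sensors fall in each of the disjoint sets $R_1,\dots,R_N$. The readings from these sets and from their complement form independent groups. The group from the complement has the same law in both experiments. By (6), so does the group from $R_j$, provided it has at most $d$ members. By (8), this proviso fails for some $j$ with probability at most $N\Lambda^{-d}\le1/n$.

Likewise, the data under the second prior are within $1/n$ of the idealized experiment for $H$. The two idealized fields agree outside the sets $J_i\cup B_i$, $i\le N$. By the equality of the rounded histograms, their single-reading laws are within $N^{-4}$ for every choice of the vectors $z_j$.

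Altogether, the data laws under the two priors and the original $\mu$ are within total variation distance $5/n$. Le Cam's method and (7) finish the proof. ♣

Theorems III.1 and IV.1 give the optimal exponent in every $L^p$ norm, $1\le p\le\infty$. In particular, the optimal worst-case mean-squared distortion is $n^{-2(s-1)+o(1)}$ for $s>1$.

*Remark.* The hard fields have repeated values and are not bandlimited. Neither property is needed if the readings carry independent Gaussian noise of any positive variance. Fejér means preserve $\mathcal H^s$ and converge uniformly over it, and under such noise a sufficiently small uniform change of the field has a negligible effect on the data. The bound then holds for bandlimited members of $\mathcal H^s$, with bandwidth depending on $n$ and the variance. If $\mu$ has finite support, a small random perturbation also makes their values at the sites distinct.

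## V. Reconstruction with at most $n$ sites

The clustering algorithm of [1] needs a sensor at every site, whereas most sites in Section III stay empty. This section finds the cost of allowing at most $n$ sites. Again $s>1$. The notation $A\lesssim B$ means $A\le(\log n)^CB$.

### A. A multiscale deployment distribution

Let $q=\lceil e^{\omega_n}\rceil$ and $R=q^6$. Let $j_0$ be the largest integer with $n_1:=q^{2j_0}\le n/2$. The *scales* are the numbers $N=q^j$ with $j_0\le j\le2j_0$. Note that $j_0\to\infty$ and $j_0\log\log n\le\omega_n$.

For each scale $N$, place one uniformly random site in each interval $[i/N,(i+1)/N)$. Give it weight $1/N$ or $2/N$ with equal probability. All choices are independent. Let $\nu$ be the resulting measure, and let $\mu=\nu/\nu(\mathbb T)$. There are at most $n$ sites, and $1\le\nu(\mathbb T)\le\log n$. Almost surely the sites are distinct and irrational. A single realization will be fixed below for all fields.

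An *$N$-cell* is an arc $[iR/N,(i+1)R/N]$. Its sites satisfy $\sum_x\min(1,N\nu(x))\lesssim R$, since each scale contributes at most $2R$.

Suppose that each site $x$ of an $N$-cell $\Gamma$ is assigned a set $E_x\subset\mathbb R$ with $|E_x|\le u_\Gamma$, where $\Gamma$ ranges over some family. Markov's inequality, applied to $\sum_x\min(1,N\nu(x))\mathbf 1_{E_x}$, gives
$$\Big|\Big\{y:\ \nu(x:y\in E_x)>\frac1{32N}\Big\}\Big|\lesssim R\sum_\Gamma u_\Gamma.\tag{9}$$

Four parameters are attached to scale $N$. The first two are
$$M=N^2/n_1,\qquad\rho=2(R/N)^s.$$
The third is a budget $b$. At scale $n_1$ it equals
$$b_*=\max_N MR\rho\le e^{C\omega_n}\,n^{-\min(s-1,\,s/2)}.\tag{10}$$
It is multiplied by $(\log n)^{C_2}$ at each passage from $N$ to $N/q$. The constant $C_2$ is fixed later, and the constants hidden in $\lesssim$ will not depend on it. The fourth parameter is $t=b/(M\sqrt R)\ge\rho$.

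A *model* at scale $N$ consists of a union $A$ of at most $M$ $N$-cells and two functions $\tilde g,\tilde h$ on $A$. On each cell these are polynomials of degree at most $k$ in the distance from the left endpoint, with coefficients in $[-1,1]\cap n^{-k-2}\mathbb Z$. There are at most $n^{CM}$ models. On any such $A$, any two fields in $\mathcal H^s$ are approximated within $\rho$ by a model.

For a model and $x\in A$, define
$$f_y(x)=\mathbf 1\{\tilde g(x)\in(y,y+t]\}-\mathbf 1\{\tilde h(x)\in(y,y+t]\},$$
$$a(y)=|\{x\in A:f_y(x)\ne0\}|,\qquad Z=\Big|\Big\{y:\Big|\int_Af_y\,d\nu\Big|\ge\frac1{2N}\Big\}\Big|.$$

**Lemma V.1.** For large $n$, some realization of $\nu$ satisfies, at every scale and for every model,
$$\int\min(1,Na(y))\,dy\le4Z+4b\log n.\tag{11}$$

*Proof:* Fix a scale and a model, and condition on the other scales. Some site of scale $N$ has $f_y\ne0$ with probability at least $1-e^{-Na(y)}\ge\frac12\min(1,Na(y))$. The two possible weights of that site give integrals that differ by $1/N$, so one of them has modulus at least $1/(2N)$. Thus $4\,\mathbb EZ$ is at least the left side of (11).

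The variable $Z$ depends on at most $MR$ independent position–weight pairs, and each can change it by at most $4t$. McDiarmid's inequality gives
$$\mathbb P(Z\le\mathbb EZ-b\log n)\le\exp(-M\log^2n/8).$$
A union bound over the models and scales completes the proof. ♣

### B. Stability of the field

Fix a realization satisfying (11).

**Lemma V.2.** Let $g,h\in\mathcal H^s$. Suppose that every family of disjoint intervals $I\subset\mathbb R$ satisfies
$$\sum_I\big(\nu(g\in I)-\nu(h\in I)\big)^2\le\frac{\log^5n}n.\tag{12}$$
Then $\|g-h\|_\infty\le e^{C\omega_n}b_*$.

*Proof:* The argument passes from fine scales to coarse ones, shrinking the set of cells on which the fields may seriously disagree.

Let $e_x$ be the closed interval between $g(x)$ and $h(x)$. Given a set $B\subset\mathbb R$, call a closed arc *flat* if both fields map it into $B$. Call it *close* if each of its points satisfies $e_x\subset B$ or $|e_x|\le t$. The whole circle counts as an arc.

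The following statement will be proved at each scale. There are a union $A$ of at most $M$ $N$-cells and a set $B$ with $|B|\le b$, such that the closure of each component of $\mathbb T\setminus A$ can be labelled flat or close. Moreover, the union $O$ of the components labelled close satisfies
$$\nu(x\in O:y\in e_x)\le\frac1{32N}\qquad\text{for all }y\notin B.\tag{13}$$
At scale $n_1$, take $A=\mathbb T$ and $B=\emptyset$. Now assume the statement at scale $N$, and choose a model approximating $g,h$ within $\rho$ on $A$.

*Step 1: bounding $Z$.* Let $D(y)=\nu(g\in(y,y+t])-\nu(h\in(y,y+t])$. Apply (12) to a partition into intervals of length $t$, and integrate over its shifts. This gives $\int D^2\lesssim t/n$. Hence $|D|\ge1/(4N)$ only on a set of measure $\lesssim Mt\le b$.

Let $E$ be the set of levels $y$ for which the sites of $A$ with $g(x)$ or $h(x)$ within $\rho$ of $y$ weigh more than $1/(32N)$. By (9), $|E|\lesssim MR\rho\le b$.

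Exclude $y$ if $y$ or $y+t$ lies in $B\cup E$. Also exclude $y$ if $(y,y+t]$ meets the image of a flat component under $g$ or $h$. These images form at most $2M$ intervals inside $B$, so the total excluded measure is $\lesssim b$.

For any remaining $y$, flat components contribute nothing to $D(y)$. Close components contribute at most $2/(32N)$ in modulus, by (13). On $A$, passing to the model changes the contribution by at most $4/(32N)$. Thus $|D(y)-\int_A f_y\,d\nu|<1/(4N)$, and so $Z\lesssim b$.

Put $B_1=\{y:Na(y)\ge1\}$ and $J_x=\{y:f_y(x)\ne0\}$. By (11) and Fubini's theorem,
$$|B_1|\lesssim b,\qquad\int_A|J_x\setminus B_1|\,dx\lesssim b/N.\tag{14}$$

*Step 2: classifying the cells.* Let $B_2=B_1\cup(B_1+t)$. For a cell $\Gamma\subset A$, put
$$u_\Gamma=\min\big(t,\ \max_\Gamma|\tilde g-\tilde h|\big).$$
Let $I_\Gamma$ and $I'_\Gamma$ be the closed $u_\Gamma$-neighbourhoods of $\tilde g(\Gamma)$ and $\tilde h(\Gamma)$. Call $\Gamma$ *covered* if $|B_2\cap I|\ge\theta|I|$ for both of these intervals, where $\theta>0$ is a small constant.

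Consider an uncovered cell with $u_\Gamma>0$. By symmetry, assume that $|B_2\cap I_\Gamma|<\theta|I_\Gamma|$. Put $u=c_ku_\Gamma$. By Remez's inequality, $|\tilde g-\tilde h|\ge u$ on at least three quarters of $\Gamma$. At each such point, $J_x$ contains
$$[\tilde g(x)-u,\ \tilde g(x))\qquad\text{or}\qquad[\tilde g(x)-t,\ \tilde g(x)-t+u).$$
Therefore $|J_x\setminus B_1|\ge u/2$, unless $\tilde g(x)$ belongs to
$$E_\Gamma=\{y\in\tilde g(\Gamma):|B_2\cap[y-u,y+u]|>u/2\}.$$

If $|\tilde g(\Gamma)|\le u_\Gamma$, this set is empty for $\theta\le c_k/6$. Otherwise, Markov's inequality gives $|E_\Gamma|\le4|B_2\cap I_\Gamma|\le12\theta|\tilde g(\Gamma)|$. By (1), its preimage then occupies at most half of $\Gamma$ when $\theta$ is small.

In either case $\int_\Gamma|J_x\setminus B_1|\,dx\ge u|\Gamma|/8$. Since $|\Gamma|=R/N$, (14) yields
$$\sum_{\Gamma\text{ uncovered}}u_\Gamma\lesssim b/R.\tag{15}$$

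*Step 3: enlarging $B$.* There are three kinds of cells.

- For each covered cell, add the closed $\rho$-neighbourhoods of $I_\Gamma$ and $I'_\Gamma$ to $B$. The cell becomes flat. A finite family of intervals has a subfamily with the same union and overlap at most two, so the added measure is at most $2|B_2|/\theta+4M\rho\lesssim b$.
- Uncovered cells with $u_\Gamma=t$ are called *active*. By (15), their number is $\lesssim b/(Rt)=M/q^3$, and so is at most $M/q^2$.
- On the other cells, $|e_x|\le u_\Gamma+2\rho\le3t$. Add to $B$ the levels $y$ at which their sites with $y\in e_x$ weigh more than $1/(32N)$ in total. By (9) and (15), the added measure is $\lesssim b$. These cells are labelled close, with $3t$ in place of $t$.

The complement of the active cells now consists of at most $2M$ arcs, each flat or close. The bound (13) holds with $1/(16N)$ on the right. Add $e_x$ to $B$ for every endpoint $x$ of a close arc, at a cost of at most $12Mt\le b$.

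Consider a component of this complement. If all its arcs are flat, it is flat. Otherwise each maximal run $F$ of flat arcs has an endpoint $x$ with $e_x\subset B$. The set $g(F)\cup e_x\cup h(F)$ is then a connected subset of $B$, so it contains $e_{x'}$ for every $x'\in F$. The whole component is therefore close, and its formerly flat arcs add nothing to (13).

At this point $|B|\lesssim b$. Fix $C_2$ so that $|B|\le(\log n)^{C_2}b$. If $N>\sqrt{n_1}$, replace each active cell by the $(N/q)$-cell containing it, and let subarcs inherit their labels. At the next scale, $M$ is divided by $q^2$, $t$ is at least tripled, and the right side of (13) is at least doubled. This completes the induction.

*Step 4: the last scale.* When $N=\sqrt{n_1}$, we have $M=1$, so Step 3 leaves no active cell. The whole circle is flat or close, and $|B|\le e^{C\omega_n}b_*$.

If it is flat, $g(\mathbb T)$ and $h(\mathbb T)$ are intervals in $B$. They intersect, since otherwise $I=g(\mathbb T)$ would violate (12). Hence $\|g-h\|_\infty\le|B|$.

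If it is close, every site of scale $N$ has $e_x\subset B$, because its weight exceeds $1/(16N)$. So $|g-h|\le|B|$ at these sites. Every point of $\mathbb T$ lies within $(2k+2)/N$ of $k+1$ such sites that are mutually at least $1/N$ apart. Lagrange interpolation gives $\|g-h\|_\infty\le C(|B|+N^{-s})$, and $N^{-s}\le b_*$. ♣

### C. The optimal exponent

**Theorem V.1.** Let $s>1$ and $\alpha=\min(s-1,s/2)$. For large $n$,
$$e^{-C\omega_n}n^{-\alpha}\ \le\ \inf_{\mu:\ \#\operatorname{supp}\mu\le n}\mathcal E_n(\mu)\ \le\ e^{C\omega_n}n^{-\alpha}.$$

*Proof:* For the upper bound, use the distribution fixed above. Let $P_g$ be the law of a reading, and let $\widehat P$ be the empirical law. Since $P_g$ has at most $n$ atoms, intervals cut out at most $n^2$ nonempty sets of atoms. By Bernstein's inequality, with probability at least $1-n^{-s}$, every interval satisfies
$$(\widehat P(I)-P_g(I))^2\le C\Big(\frac{P_g(I)\log n}n+\frac{\log^2n}{n^2}\Big).$$
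Intervals without an atom contribute zero. Hence every disjoint family satisfies
$$\sum_I(\widehat P(I)-P_g(I))^2\le\frac{2C\log^2n}n.\tag{16}$$
The estimator returns any field in $\mathcal H^s$ satisfying (16) for all disjoint families, or zero if there is none. Two such fields satisfy (12) for large $n$. Lemma V.2 and (10) give the upper bound.

In view of Theorem IV.1, it remains to prove $\mathcal E_n(\mu)\ge cn^{-s/2}$ for every $\mu$ with at most $n$ sites. Let $T=2\lceil50\sqrt n\,\rceil$, and divide $\mathbb T$ into $T$ gaps and $T$ blocks of equal length. Split the blocks into a light half, with masses at most $m$, and a heavy half, with masses at least $m$. Then $m\le2/T$, and some light block $J$ contains at most $2n/T$ sites.

Let $\phi$ be a smooth nonnegative bump in $J$ of height $cT^{-s}$. If $\mu(J)=0$, the fields $0$ and $\phi$ are indistinguishable. Otherwise, for each site $x\in J$, give the value $\phi(x)$ to a separate collection of $\lceil T\mu(x)/(8m)\rceil$ heavy blocks. This uses at most $T/8+2n/T\le T/4$ blocks. Give all other blocks the value zero.

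Let $g$ be the resulting step field, and let $h=g+\phi$. Both lie in $\mathcal H^s$ when $c$ is small. Let $\eta$ be the sum of the images of $\mu|_J$ under $g$ and $h$. Then $|P_g-P_h|\le\eta$, while the heavy blocks ensure that $P_g\ge(T/8)\eta$. Hence
$$\chi^2(P_h\,\|\,P_g)\le\frac8T\,\eta(\mathbb R)\le\frac{32}{T^2}.$$
By Pinsker's inequality, the laws of $n$ readings are within total variation distance $\sqrt{16n/T^2}<1/2$. Since $\|g-h\|_\infty=cT^{-s}$, Le Cam's method completes the proof. ♣

## VI. Conclusion

Deployment design for location-unaware sensors was studied over Hölder balls on the circle, with noiseless readings and worst-case error. For $s>1$, the absence of locations lowers the optimal exponent from $s$ to $s-1$. A distribution on a fine grid attains this exponent, and no distribution, continuous or otherwise, improves it. Lipschitz fields admit no polynomial rate. Restricting the deployment to at most $n$ sites gives the supremum-norm exponent $\min(s-1,s/2)$.

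The bounds leave a factor $e^{O(\omega_n)}$ undetermined. Its removal, the exact subpolynomial rate for $s\le1$, and the exponents in higher dimensions remain open.

## References

[1] A. Mallick and A. Kumar, "Bandlimited field reconstruction from samples obtained at unknown random locations on a grid," arXiv:1611.10211, 2016.

[2] A. Kumar, "Bandlimited signal reconstruction from the distribution of unknown sampling locations," arXiv:1303.1285, 2013.

[3] A. Kumar, "Bandlimited spatial field sampling with mobile sensors in the absence of location information," arXiv:1509.03966, 2015.

[4] M. Pai, "On learning the distribution of a random spatial field in a location-unaware mobile sensing setup," arXiv:2311.02464, 2023.

[5] P. Marziliano and M. Vetterli, "Reconstruction of irregularly sampled discrete-time bandlimited signals with unknown sampling locations," *IEEE Trans. Signal Process.*, vol. 48, no. 12, 2000.

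[6] J. Unnikrishnan, S. Haghighatshoar, and M. Vetterli, "Unlabeled sensing with random linear measurements," arXiv:1512.00115, 2015.

[7] F. Balabdaoui, M. Slawski, and J. Steffani, "Identifiability in unlinked linear regression: Some results and open problems," arXiv:2507.14986, 2025.

[8] F. Balabdaoui, C. R. Doss, and C. Durot, "Unlinked monotone regression," arXiv:2007.00830, 2020.

[9] C. Durot and D. Mukherjee, "Minimax optimal rates of convergence in the shuffled regression, unlinked regression, and deconvolution under vanishing noise," arXiv:2404.09306, 2024.

[10] Y. Lamdan and H. J. Wolfson, "Geometric hashing: A general and efficient model-based recognition scheme," in *Proc. ICCV*, 1988.

[11] T. Tao and V. Vu, *Additive Combinatorics*. Cambridge University Press, 2006.

[12] Y. Wu and P. Yang, "Minimax rates of entropy estimation on large alphabets via best polynomial approximation," *IEEE Trans. Inf. Theory*, vol. 62, no. 6, 2016.

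[13] S. Janson, T. Konstantopoulos, and L. Yuan, "On a representation theorem for finitely exchangeable random vectors," *J. Math. Anal. Appl.*, vol. 442, 2016.

[14] E. Novak, *Deterministic and Stochastic Error Bounds in Numerical Analysis*. Springer, 1988.

[15] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.

[16] C. McDiarmid, "On the method of bounded differences," in *Surveys in Combinatorics*. Cambridge University Press, 1989.

[17] P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities*. Springer, 1995.
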